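\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large On the Smoothness Needed for Fixed Points of Pointwise Shrinking
Set-Valued Maps, with an Application to Nash Equilibrium}

\bigskip\bigskip

\textbf{Abstract}
\end{center}

\noindent We prove that every finite-valued pointwise shrinking self-map of a
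compact connected $C^{n}$ submanifold of $\R^{n}$, without boundary and with
the Euclidean distance, has a fixed point. Two examples show the limits of this
result. For every $n\geq 2$, there is a simple closed $C^{n-1}$ curve in
$\R^{n}$ with a pointwise shrinking homeomorphism that has no periodic point.
This answers a question of Ciesielski and Jasinski. There is also a
$C^{\infty}$ torus in $\R^{5}$ with a compact-valued pointwise shrinking map
that has no fixed point. Both examples yield games with pointwise shrinking
best responses and no pure-strategy Nash equilibrium.

\section{Introduction}

On a compact metric space, Banach's theorem does not need a contraction
constant. It is enough that the map be \emph{shrinking}, meaning that it
strictly decreases the distance between distinct points. On a compact connected
space, it is even enough that the map be shrinking on a neighborhood of each
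point (Edelstein, 1962; Ciesielski and Jasinski, 2016b). This paper asks
whether the constant can also be dropped from \emph{pointwise} conditions, in
which each point is compared only with the points near it.

Ciesielski and Jasinski (2016b) proved that a pointwise contraction of a
compact, rectifiably path-connected space has a fixed point. Loch-Temzelides
(2022, Proposition 15 and Corollary 20) gave a version for compact-valued maps
and applied it to Nash equilibrium. The argument passes through the fact that
such a map is shrinking in the length metric, so one might hope that
``pointwise contraction'' can be replaced by ``pointwise shrinking.'' For
single-valued maps, Ciesielski and Jasinski (2018) left open whether a fixed or
periodic point must then exist.

We show that the answer is negative, already for a $C^{1}$ simple closed curve
in the plane. We then determine how many continuous derivatives restore the
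conclusion on compact connected submanifolds of $\R^{n}$ without boundary,
equipped with the Euclidean distance. For single-valued and finite-valued maps,
this number is the dimension $n$ of the surrounding space. Class $C^{n}$
guarantees a fixed point (Proposition \ref{positive}). Class $C^{n-1}$ does not
guarantee even a periodic point, and this remains so if the last derivative is
H\"older continuous with every exponent below one (Proposition \ref{curve}).

For compact-valued maps and $n\geq5$, no number of derivatives suffices. We
construct a $C^{\infty}$ torus in $\R^{5}$ and a pointwise shrinking map on it
which has no fixed point. Its values are topological disks, and it satisfies
the pointwise contraction inequality at every point outside one closed curve
(Proposition \ref{torus}). On this torus, therefore, the single-valued fixed
point theorem is true and its compact-valued extension is false. The last
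section translates the three results to two-player games.

\section{Review of Main Concepts}

Nadler (1969) extended Banach's theorem to set-valued maps. Hu and Kirk (1978),
with a correction by Jungck (1982), treated uniform pointwise contractions of
complete, rectifiably path-connected spaces. The examples closest to ours are
totally disconnected. Ciesielski and Jasinski (2016a) found a minimal
homeomorphism of a Cantor set in $\R$ whose derivative vanishes. Boro\'{n}ski,
Kupka, and Oprocha (2019) realized every minimal Cantor system in this way.
Gangloff and Oprocha (2021) characterized the Cantor systems that can be so
realized, and observed that they are exactly those which can be made pointwise
shrinking. From the first two of these three papers we borrow the idea of
working at a sequence of scales, each of which may fail on a small set,
arranged so that no point meets infinitely many failures. Lemma \ref{weights}
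is a smooth form of that idea. In our examples, however, the map cannot be a
pointwise contraction. The strict inequality has to come from the higher order
terms in the difference between an arc and its chord.

We write $K(Y)$ for the family of nonempty compact subsets of a metric space
$Y$, and $H$ for the Hausdorff distance. For $F:X\to K(X)$, put
$\Fix(F):=\{x:x\in F(x)\}$. Set-valued maps are composed by taking unions, and
a function is identified with the corresponding singleton-valued map.

\begin{definition}
A map $F:X\to K(Y)$ is \textbf{pointwise shrinking} if every $x\in X$ has a
neighborhood $N(x)$ such that
\[
H(F(x),F(y))<d(x,y)\qquad\text{for all }y\in N(x)\setminus\{x\}.
\]
It is a \textbf{pointwise contraction at} $x$ if there is $\beta_x<1$ such that
$H(F(x),F(y))\leq\beta_x d(x,y)$ for all $y$ near $x$.
\end{definition}

\begin{definition}
For $k\geq1$, a \textbf{closed $C^{k}$ manifold in $\R^{n}$} is a compact
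connected embedded $C^{k}$ submanifold, of positive dimension and without
boundary, equipped with the metric $d(x,y)=|x-y|$.
\end{definition}

Such a space is rectifiably path-connected. Let $d_r(x,y)$ be the length of a
shortest path in it from $x$ to $y$, and let $H_r$ be the corresponding
Hausdorff distance. Then $d_r/d\to1$ uniformly as $d\to0$. In particular, $d$
and $d_r$ have the same compact sets. Our examples thus meet the compactness
assumptions of Loch-Temzelides (2022) in either metric.

The letters $c$ and $C$ denote positive constants which may change from line to
line. Two lemmas will each be used twice. For the first, given a curve
$\gamma:\R\to\R^{n}$ and a number $L$, write
\begin{gather*}
g_j(t):=|\gamma^{(j)}(t)|^{2},\qquad
D_j(s,t):=|\gamma^{(j)}(t)-\gamma^{(j)}(s)|^{2},\\
\Delta_j(s,t):=D_j(s+L,t+L)-D_j(s,t).
\end{gather*}
Thus $\Delta_0(s,t)<0$ says that the shift by $L$ shortens the chord from
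$\gamma(s)$ to $\gamma(t)$.

\begin{lemma}\label{chord}
Let $\gamma$ be of class $C^{k}$, $k\geq1$, and suppose that $g_1,\ldots,g_k$
have period $L$. Then, for $s<t$,
\[
\Delta_0(s,t)=\frac{(-1)^{k}}{((k-1)!)^{2}}
\iint_{s<x<y<t}(x-s)^{k-1}(t-y)^{k-1}\Delta_k(x,y)\,dx\,dy.
\]
\end{lemma}

\begin{proof}
Put $T\Phi(s,t):=\iint_{s<x<y<t}\Phi(x,y)\,dx\,dy$. For $1\leq j\leq k$,
integrate the identity
$2\langle\gamma^{(j)}(x),\gamma^{(j)}(y)\rangle=g_j(x)+g_j(y)-D_j(x,y)$ over
$[s,t]^{2}$. This gives
\[
D_{j-1}(s,t)=(t-s)\int_s^t g_j-TD_j(s,t).
\]
Hence $\Delta_{j-1}=-T\Delta_j$, and $\Delta_0=(-1)^{k}T^{k}\Delta_k$. Cauchy's
formula for repeated integration, applied in each variable, gives the kernel of
$T^{k}$.
\end{proof}

\begin{lemma}\label{weights}
Let $p>0$ and let $\alpha/p$ be irrational. There are positive $C^{\infty}$
functions $a_1,a_2,\ldots$ of period $p$ such that
$a_j(t+\alpha)/a_j(t)\to0$ as $j\to\infty$, for every $t\in\R$.
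\end{lemma}

\begin{proof}
We may take $p=1$. Choose pairwise disjoint open arcs $B_j\subset\R/\Z$. There
is a continuous function of mean zero which equals $-j-1$ outside $B_j$. One of
its Fej\'{e}r means is a real trigonometric polynomial $P_j$ of mean zero with
$P_j\leq-j$ outside $B_j$. Dividing the $l$-th Fourier coefficient of $P_j$ by
$e^{2\pi il\alpha}-1$, for $l\neq0$, we obtain a real trigonometric polynomial
$Q_j$ with $Q_j(t+\alpha)-Q_j(t)=P_j(t)$. Let $a_j:=\exp Q_j$. For each $t$, the
ratio is at most $e^{-j}$ for all but at most one $j$.
\end{proof}

\section{Fixed Points of Finite-Valued Pointwise Shrinking Maps}

We begin with the existence result against which the examples are to be
measured. Its first step adapts the classical argument by which a point of
minimal displacement of an isometry lies on an invariant geodesic.

\begin{proposition}\label{positive}
Let $n\geq2$, let $X$ be a closed $C^{n}$ manifold in $\R^{n}$, and let
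$F:X\to K(X)$ be pointwise shrinking, with $F(x)$ finite for every $x$. Then
$\Fix(F)\neq\varnothing$.
\end{proposition}

\begin{proof}
Each unit tangent vector $v$ determines a unit speed geodesic
$\gamma_v:\R\to X$ of class $C^{n}$. The geodesic flow is continuous, and
$\gamma_v^{(j)}(0)$ depends continuously on $v$ for $j\leq n$. For $n\geq3$,
these facts follow from the geodesic equation, whose coefficients are of class
$C^{n-2}$. For $n=2$, $X$ is a closed curve and the geodesics are its
parametrizations by arc length.

The map $F$ is continuous. Since $d_r/d\to1$ uniformly at small distances,
\[
\limsup_{y\to x}\frac{H_r(F(x),F(y))}{d_r(x,y)}\leq1\qquad\text{for all }x.
\]
Along a unit speed geodesic $p$, the continuous function
$t\mapsto H_r(F(p(0)),F(p(t)))$ therefore has upper right derivative at most
one everywhere. It follows that
\begin{equation}\label{nonexp}
H_r(F(x),F(y))\leq d_r(x,y)\qquad\text{for all }x,y\in X.
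\end{equation}
Suppose that $\Fix(F)=\varnothing$, so that $L:=\min_x d_r(x,F(x))>0$.

\emph{Step 1: a geodesic shifted by $F$.} The set $Z$ of unit tangent vectors
$v$ with $\gamma_v(L)\in F(\gamma_v(0))$ is nonempty and compact. Let $v\in Z$
and $0<t<L$. By (\ref{nonexp}), there is $z\in F(\gamma_v(t))$ with
$d_r(\gamma_v(L),z)\leq t$. Follow $\gamma_v$ from time $t$ to time $L$, and
then follow a shortest path to $z$. The resulting path has length at most $L$,
while $d_r(\gamma_v(t),z)\geq L$. It is thus a shortest path of length $L$,
hence a geodesic, and so $z=\gamma_v(t+L)$. This shows that $Z$ is forward
invariant under the geodesic flow.

By Birkhoff's recurrence theorem, a continuous self-map of a nonempty compact
metric space has a recurrent point. Apply this to the time-$L$ map on $Z$. We
obtain a geodesic $\gamma$ and integers $m_i\to\infty$ such that the tangent
vectors of $\gamma$ at times $m_iL$ converge to its tangent vector at time $0$,
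which lies in $Z$. By continuity of the flow, the tangent vectors at times
$s+m_iL$ converge to the one at time $s$. Consequently, for every $s\in\R$,
\begin{equation}\label{rec}
\gamma(s+L)\in F(\gamma(s)),\qquad
g_j(s+m_iL)\to g_j(s)\quad(1\leq j\leq n).
\end{equation}
Fix $s$. As $F(\gamma(s))$ is finite, its point nearest to $\gamma(t+L)$ is
$\gamma(s+L)$ when $t$ is close to $s$. Since $\gamma(t+L)\in F(\gamma(t))$ and
$F$ is pointwise shrinking,
\begin{equation}\label{strict}
\Delta_0(s,t)<0\qquad\text{for all }t>s\text{ sufficiently close to }s.
\end{equation}

\emph{Step 2: $g_1,\ldots,g_n$ have period $L$.} We have $g_1=1$. Suppose that
$g_1,\ldots,g_k$ have period $L$, where $k<n$. As $t\downarrow s$, uniformly
for $s<x<y<t$,
\[
\Delta_k(x,y)=(y-x)^{2}\bigl(g_{k+1}(s+L)-g_{k+1}(s)+o(1)\bigr).
\]
Lemma \ref{chord} and (\ref{strict}) give
$(-1)^{k}(g_{k+1}(s+L)-g_{k+1}(s))\leq0$ for every $s$. The sequence
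$g_{k+1}(s+mL)$, $m\geq0$, is therefore monotone. By (\ref{rec}), it is
constant.

\emph{Step 3: the shift is an isometry on some arc.} Let
$G_{ij}:=\langle\gamma^{(i)},\gamma^{(j)}\rangle$ for $1\leq i\leq j\leq n$. We
have $G_{ii}=g_i$, $2G_{i,i+1}=g_i'$ for $i<n$, and
$G_{i,j+1}=G_{ij}'-G_{i+1,j}$ for $i<j<n$. By induction on $j-i$, every
$G_{ij}$ has period $L$.

Let $r\leq n$ be the largest integer such that $\gamma',\ldots,\gamma^{(r)}$
are linearly independent at some point. They are then independent on an open
interval $J$, and also on $J+L$, by periodicity of the Gram matrix. Let
$e_1,\ldots,e_r$ be their Gram--Schmidt orthonormalization. These vectors are
of class $C^{1}$. (When $r=n$, the last one is determined up to sign by the
others.) They satisfy the Frenet equations
\[
e_j'=-\kappa_{j-1}e_{j-1}+\kappa_je_{j+1},\qquad\kappa_0=\kappa_r=0.
\]
Here $\kappa_j=\langle\gamma^{(j+1)},e_{j+1}\rangle/
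\langle\gamma^{(j)},e_j\rangle$, for $1\leq j<r$, is continuous and is
determined by the Gram matrix. So $\gamma$ and $\gamma(\cdot+L)$ have the same
Frenet equations on $J$. By uniqueness for linear differential equations, they
differ on $J$ by an isometry of $\R^{n}$. Hence $\Delta_0(s,t)=0$ for
$s,t\in J$, which contradicts (\ref{strict}).
\end{proof}

\section{Pointwise Shrinking Maps without Periodic Points}

The preceding proof uses all $n$ derivatives. The purpose of this section is to
show that the last one cannot be spared.

\begin{proposition}\label{curve}
For every $n\geq2$, there are a simple closed $C^{n-1}$ curve $X\subset\R^{n}$
and a pointwise shrinking homeomorphism $f:X\to X$ without periodic points. In
the arc length parameter, $f$ is an irrational rotation, and the $(n-1)$-st
derivative of the curve is H\"older continuous with every exponent less than
one.
\end{proposition}

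We will make $g_1,\ldots,g_{n-1}$ constant. This leaves one angle free, and by
Lemma \ref{chord} its oscillation controls the lengths of short chords. We
first construct the angle, as a weighted series of the type introduced by
Takagi (1903).

For a compact interval $I$, let $|I|$ be its length and $I^{*}$ its middle
third. For a continuous real function $g$, put
\[
\osc(g;I):=\max_Ig-\min_Ig,\qquad
\sd(g;I):=\min_{\lambda\in\R}
\Bigl(\frac1{|I|}\int_I|g-\lambda|^{2}\Bigr)^{1/2}.
\]
Both are seminorms, and $\sd\leq\osc$. Moreover,
\begin{equation}\label{var}
\iint_{I\times I}|g(x)-g(y)|^{2}\,dx\,dy=2|I|^{2}\sd(g;I)^{2},
\end{equation}
and $|I|\sd(g;I)^{2}\geq\sum_J|J|\sd(g;J)^{2}$ for any family of nonoverlapping
subintervals $J$ of $I$.

\begin{lemma}\label{angle}
Let $\alpha$ be irrational and $n\geq2$. There is a function $\theta:\R\to\R$,
H\"older continuous with every exponent less than one, such that
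$\theta(t+1)=(-1)^{n}\theta(t)$ and, for every $t$,
\[
\osc(\theta;I+\alpha)+|I|=o\bigl(\sd(\theta;I^{*})\bigr)
\qquad\text{as }|I|\to0\text{ with }t\in I.
\]
\end{lemma}

\begin{proof}
Take the functions $a_j$ of Lemma \ref{weights} with $p=1$, and put
$M_j:=\max a_j+\max|a_j'|$. Multiplying them successively by constants, we may
assume that
\begin{equation}\label{growth}
\min a_j\geq j\,(3+M_1+\cdots+M_{j-1}).
\end{equation}
Let $\delta_0:=1$. Choose $\delta_j>0$ successively so that $1/\delta_j$ is an
integer with the parity of $n$, and
\[
M_j\delta_j\leq\delta_{j-1}/2,\qquad M_j\delta_j^{1/j}\leq2^{-j}.
\]
Let $\Lambda$ be the function of period $2$ which equals $\frac12-|t|$ on
$[-1,1]$, so that $\Lambda(t+1)=-\Lambda(t)$. Define
\[
\Lambda_j(t):=\delta_j\Lambda(t/\delta_j),\qquad
\theta:=\sum_{j\geq1}a_j\Lambda_j.
\]
The $j$-th term has Lipschitz constant at most $M_j$ and absolute value at most
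$M_j\delta_j/2$. Its H\"older constant for an exponent $\beta<1$ is thus at
most $M_j\delta_j^{1-\beta}$, and these numbers are summable. The parity of
$1/\delta_j$ gives $\theta(t+1)=(-1)^{n}\theta(t)$.

Let $t\in I$ and $h:=|I|$, and choose $j$ with $6\delta_{j+1}\leq h<6\delta_j$.
Then $j\to\infty$ as $h\to0$. Put
\[
a:=a_j(t),\qquad b:=a_{j+1}(t)\geq2a,\qquad\rho:=ah+b\delta_{j+1}.
\]
If $J$ is an interval of length $h$ and $\tau\in J$, then
\begin{equation}\label{freeze}
\osc\bigl(\theta-a_j(\tau)\Lambda_j-a_{j+1}(\tau)\Lambda_{j+1};J\bigr)
\leq ah/j.
\end{equation}
Indeed, the terms with $i<j$ contribute at most $h(M_1+\cdots+M_{j-1})$. For
$i=j$ and $i=j+1$, the function $(a_i-a_i(\tau))\Lambda_i$ contributes at most
$M_i\delta_ih\leq h$. The remaining terms contribute at most
$\sum_{i\geq j+2}M_i\delta_i\leq\delta_{j+1}\leq h$. Now (\ref{freeze}) follows
from (\ref{growth}). Taking $J=I+\alpha$ and $\tau=t+\alpha$, we find
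\[
\osc(\theta;I+\alpha)+h\leq
a_j(t+\alpha)h+a_{j+1}(t+\alpha)\delta_{j+1}+ah/j+h=o(\rho).
\]

By (\ref{freeze}) with $J=I$ and $\tau=t$, it now suffices to prove that
$g:=a\Lambda_j+b\Lambda_{j+1}$ satisfies $\sd(g;I^{*})\geq c\rho$, with an
absolute constant $c$. Since $|I^{*}|\geq2\delta_{j+1}$, the intervals
$[l\delta_{j+1},(l+1)\delta_{j+1}]$, $l\in\Z$, which lie in $I^{*}$ cover at
least a third of it. On each of them, $|g(x)-g(y)|\geq\frac b2|x-y|$. Hence
\[
\sd(g;I^{*})\geq cb\delta_{j+1}.
\]
Since $|I^{*}|<2\delta_j$, the function $\Lambda_j$ is affine, with slope
$\pm1$, on a subinterval of $I^{*}$ of length at least $h/9$. Hence
\[
cah\leq a\sd(\Lambda_j;I^{*})\leq\sd(g;I^{*})+b\delta_{j+1}
\leq C\sd(g;I^{*}).
\]
The last two displays give the required bound.
\end{proof}

The next lemma places this angle in a closed curve. As $\theta$ need not be
differentiable, we use a frame which does not turn with it, in the spirit of
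Bishop (1975).

\begin{lemma}\label{closing}
Let $n\geq2$, put $k:=n-1$, and let $\theta$ be a continuous function with
$\theta(t+1)=(-1)^{n}\theta(t)$. There are a positive integer $q$ and a unit
speed $C^{k}$ embedding $\gamma:\R/q\Z\to\R^{n}$ such that $g_1,\ldots,g_k$ are
constant and, for all real $x$ and $y$,
\begin{equation}\label{compare}
\begin{split}
c|\theta(x)-\theta(y)|-C|x-y|&\leq|\gamma^{(k)}(x)-\gamma^{(k)}(y)|\\
&\leq C|\theta(x)-\theta(y)|+C|x-y|.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $m:=\lfloor n/2\rfloor$. Identify $\R^{n}$ with $\C^{m}$ if $n$ is even,
and with $\C^{m}\times\R$ if $n$ is odd. Let $S$ be the identity in the first
case, and the reflection in the last coordinate in the second. Put $q:=2m+2$
and $\omega^{*}:=(2\pi l/q)_{l=1}^{m}$. Fix a closed cube $\Omega$, centered at
$\omega^{*}$, on which $0<\omega_1<\cdots<\omega_m<\pi$.

For $\omega\in\Omega$, let $A=A_\omega$ be the skew-symmetric map which
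multiplies the $l$-th complex coordinate by $i\omega_l$, and which vanishes on
the last axis if $n$ is odd. Let $v:=m^{-1/2}(1,\ldots,1)\in\C^{m}$. A real
polynomial $p$ with $p(A)v=0$ has the $2m$ roots $\pm i\omega_l$. Since
$n-2<2m$, the vectors $v,Av,\ldots,A^{n-2}v$ are linearly independent over
$\R$. Let
\[
W:=\operatorname{span}_{\R}\{v,Av,\ldots,A^{n-3}v\},
\]
with $W=\{0\}$ if $n=2$. Orient the planes $W^{\perp}$ continuously over
$\Omega$. Let $R(\phi)$ be the identity on $W$ and the rotation by $\phi$ on
$W^{\perp}$. Then
\begin{equation}\label{symm}
Sv=v,\qquad SA=AS,\qquad SR(\phi)S=R((-1)^{n}\phi).
\end{equation}

For $\epsilon>0$, put $U(t):=R(\epsilon\theta(t))$ and define $E$ and $\gamma$
by
\[
E'=EUAU^{-1},\quad E(0)=\mathrm{Id},\qquad
\gamma(t):=\int_0^tE(s)U(s)v\,ds.
\]
The matrix $E$ is orthogonal, of class $C^{1}$, and Lipschitz in $t$. If
$w\in W$, then $Uw=w$, so $(EUw)'=E'w=EUAw$. By induction, $\gamma$ is of class
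$C^{k}$ and
\[
\gamma^{(j)}=EUA^{j-1}v\qquad(1\leq j\leq k).
\]
Thus $g_1=1$, and $g_2,\ldots,g_k$ are constant. The vector $A^{k-1}v$ has a
nonzero component in $W^{\perp}$, which $U$ turns through the angle
$\epsilon\theta$. This proves (\ref{compare}) whenever
$\epsilon\max|\theta|\leq\pi/2$.

We now choose $\omega$ so that the curve closes. By (\ref{symm}),
$U(t+1)=SU(t)S$. Put $P:=E(1)S$. The functions $E(t+1)$ and $PE(t)S$ solve the
same linear equation and agree at $t=0$, so they coincide. It follows that
\[
\gamma'(t+1)=P\gamma'(t).
\]
The orthogonal matrix $P$ depends continuously on $\omega$ and tends to
$e^{A}S$, uniformly on $\Omega$, as $\epsilon\to0$. The eigenvalues of $e^{A}S$
are simple. They are $e^{\pm i\omega_l}$, together with $-1$ if $n$ is odd. So,
for small $\epsilon$, the eigenvalues of $P$ are $e^{\pm i\mu_l(\omega)}$,
together with $-1$ if $n$ is odd, where $\mu:\Omega\to\R^{m}$ is continuous and
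tends uniformly to the identity as $\epsilon\to0$. In particular,
$\omega\mapsto\omega^{*}+\omega-\mu(\omega)$ maps $\Omega$ into itself.
Brouwer's theorem provides $\omega$ with $\mu(\omega)=\omega^{*}$.

For this $\omega$, we have $P^{q}=\mathrm{Id}$, and $1$ is not an eigenvalue of
$P$. Hence $\mathrm{Id}+P+\cdots+P^{q-1}=0$, and $\gamma$ has period $q$. As
$\epsilon\to0$, the chosen $\omega$ tends to $\omega^{*}$, and $\gamma$ tends
in $C^{1}(\R/q\Z)$ to the curve $\int_0^t\exp(sA_{\omega^{*}})v\,ds$. That
curve is embedded, because its first complex coordinate runs once around a
circle. Embeddings of a circle form a $C^{1}$-open set, so $\gamma$ is an
embedding for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{curve}]
Fix an irrational $\alpha$. Take $\theta$ from Lemma \ref{angle} and $\gamma$
from Lemma \ref{closing}, and let $X$ be the image of $\gamma$. The H\"older
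continuity of $\gamma^{(k)}$ follows from (\ref{compare}). For $I=[s,s+h]$, put
\[
Q(I):=\iint_{s<x<y<s+h}(x-s)^{k-1}(s+h-y)^{k-1}D_k(x,y)\,dx\,dy.
\]
The weight is at most $h^{2k-2}$, and it is at least $(h/3)^{2k-2}$ when
$x,y\in I^{*}$. By (\ref{var}) and (\ref{compare}),
\begin{align*}
Q(I)&\geq h^{2k}\bigl(c\sd(\theta;I^{*})^{2}-Ch^{2}\bigr),\\
Q(I+\alpha)&\leq Ch^{2k}\bigl(\osc(\theta;I+\alpha)+h\bigr)^{2}.
\end{align*}
Fix $t$. Lemma \ref{angle} shows that $Q(I+\alpha)<Q(I)$ for all sufficiently
short intervals $I$ containing $t$. Now apply Lemma \ref{chord} with
$L=\alpha$. If $k$ is even, the chord over $I+\alpha$ is strictly shorter than
the chord over $I$. If $k$ is odd, it is strictly longer. Since $t$ was
arbitrary, in both cases
\[
f(\gamma(t)):=\gamma(t+(-1)^{k}\alpha)
\]
is pointwise shrinking. It has no periodic point, as $\alpha/q$ is irrational.
\end{proof}

\section{Compact-Valued Pointwise Shrinking Maps without Fixed Points}

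Finiteness of the values entered Proposition \ref{positive} only in
(\ref{strict}), where it placed a nearest point on the geodesic $\gamma$. If
the values are continua, that point may lie slightly to one side of $\gamma$.
The Hausdorff distance can then detect a perturbation of the manifold which
vanishes to infinite order along $\gamma$. This is the mechanism behind our
second example.

\begin{proposition}\label{torus}
There are a $C^{\infty}$ embedded two-dimensional torus $X\subset\R^{5}$ and a
pointwise shrinking map $F:X\to K(X)$, whose values are closed topological
disks, such that $\Fix(F)=\Fix(F\circ F)=\varnothing$. Moreover, $F$ is a
pointwise contraction at every point outside one smooth closed curve.
\end{proposition}

We first describe $X$ and $F$. Put $\chi(s):=e^{-1/|s|}$, with $\chi(0):=0$,
and
\[
V(s):=1+\chi(s)^{2},\qquad\varphi(s):=s\chi(s),\qquad\psi_s:=\frac\pi4+s.
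\]
For $|s|\leq1/8$, let
\[
r_1(s):=V(s)\cos\psi_s,\qquad r_2(s):=\tfrac12V(s)\sin\psi_s.
\]
Extend this arc to a smooth regular simple closed curve $(r_1,r_2)$ in the open
positive quadrant, parametrized by $s\in\R/\Z$, in such a way that
\begin{equation}\label{neck}
r_1(s)^{2}+4r_2(s)^{2}>1\qquad\text{for }s\neq0.
\end{equation}
Choose $s_1\in(0,1/8)$ so that $\alpha:=2\varphi(s_1)$ is an irrational
multiple of $2\pi$. We also require $s_1$ to be smaller than an absolute
constant, which is specified after (\ref{far}).

Take the functions $a_j$ of Lemma \ref{weights} with $p=2\pi$. Rescale them so
that the derivatives of $a_j$ of orders $0,\ldots,j$ are bounded by one. Then
repeat each term finitely many times, and renumber, so that
$\min a_j\geq j^{-1/8}$ for all large $j$. Fix a smooth function $\xi\geq0$,
supported in $[-1,1]$, with $\sum_{j\in\Z}\xi(x-j)=1$, and put
\[
a(s,t):=\sum_j\xi(1/s-j)\,a_j(t)\qquad(0<s\leq1/4).
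\]
Then $0<a\leq1$, $|\partial_ta|\leq1$, and $|\partial_sa|\leq Cs^{-2}$, where
$C$ depends only on $\xi$. Each derivative of $a$ is bounded by a constant
times a power of $1/s$. For every fixed $t$, as $s\downarrow0$,
\begin{equation}\label{drop}
a(s,t)\geq\tfrac12s^{1/8},\qquad
a(s,t+\alpha)+a(s,t+2\alpha)=o(a(s,t)).
\end{equation}
Define $\eta(s,t):=s+\chi(s)a(s,t)$ for $0<s\leq1/8$, and $\eta(s,t):=s$ for
$-1/8\leq s\leq0$. This function is smooth, and we extend it smoothly to
$(\R/\Z)\times(\R/2\pi\Z)$. The functions $V-1$, $\varphi$, and $\eta-s$ are
\emph{flat}: they and all their derivatives are $O(|s|^{N})$, for every $N$.

Let $X\subset\C^{2}\times\R$ be the image of
\[
\Gamma(s,t):=\bigl(r_1(s)e^{it},\ r_2(s)e^{2it},\ \eta(s,t)\bigr).
\]
This is a smooth embedding of the torus, since the moduli of the first two
coordinates determine $s$, and the argument of the first determines $t$.
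Finally, let
\[
Y_t:=\{\Gamma(s,\tau):0\leq s\leq s_1,\
t+\alpha+\varphi(s)\leq\tau\leq t+2\alpha-\varphi(s)\},
\]
and define $F(\Gamma(s,t)):=Y_t$. Each $Y_t$ is a curvilinear triangle, and so
a closed topological disk. The main estimate is as follows.

\begin{lemma}\label{estimate}
For every $t$, and for all sufficiently small $h\neq0$,
\[
H(Y_t,Y_{t+h})<\ell:=\min_{\sigma}|\Gamma(0,t)-\Gamma(\sigma,t+h)|\leq|h|.
\]
\end{lemma}

\begin{proof}
Throughout, $t$ is fixed and $h\to0$. Write $w=w(h):=2-2\cos h$. Since
$|e^{ih}-1|^{2}=w$ and $|e^{2ih}-1|^{2}=4w-w^{2}$, we have, for
$|s|,|s'|\leq1/8$,
\begin{equation}\label{dist}
\begin{split}
|\Gamma(s,\tau)-\Gamma(s',\tau+h)|^{2}
={}&\sum_{i=1}^{2}(r_i(s)-r_i(s'))^{2}
+(\eta(s,\tau)-\eta(s',\tau+h))^{2}\\
&+V(s)V(s')\Bigl[w\cos(s-s')-\frac{w^{2}}4\sin\psi_s\sin\psi_{s'}\Bigr].
\end{split}
\end{equation}

We begin by locating a minimizer in the definition of $\ell$. The choice
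$\sigma=0$ gives $\ell^{2}\leq w-w^{2}/8\leq h^{2}$. As $(r_1,r_2)$ is regular
and simple, every minimizer satisfies $\sigma=O(|h|)$. Uniformly in this range,
(\ref{dist}) and flatness give
\[
|\Gamma(0,t)-\Gamma(\sigma,t+h)|^{2}
=w-\frac{w^{2}}8+\Bigl(\frac{13}8+o(1)\Bigr)\sigma^{2}
-\frac{w^{2}\sigma}8+O(h^{10}),
\]
where $13/8=r_1'(0)^{2}+r_2'(0)^{2}+1$. From now on, $\sigma$ denotes a
minimizer. Completing the square, we obtain
\begin{equation}\label{offset}
\sigma=\Bigl(\frac1{26}+o(1)\Bigr)h^{4},\qquad
\ell^{2}=w-\frac{w^{2}}8+O(h^{8}).
\end{equation}

Let $\{t_1,t_2\}=\{t,t+h\}$ and $z=\Gamma(s,\tau)\in Y_{t_1}\setminus Y_{t_2}$.
By compactness, it suffices to find $z'\in Y_{t_2}$ with $|z-z'|<\ell$, for all
$|h|$ below a bound independent of $z$. We treat the case $t_2=t_1+|h|$, in
which
\begin{equation}\label{edge}
t_1+\alpha+\varphi(s)\leq\tau<t_2+\alpha+\varphi(s).
\end{equation}
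If $t_2=t_1-|h|$, then
$t_2+2\alpha-\varphi(s)<\tau\leq t_1+2\alpha-\varphi(s)$ instead. The argument
is then the same, with the displacements from $\tau$ reversed and with
$a(\sigma,t+2\alpha)$ in place of $a(\sigma,t+\alpha)$.

\emph{Case 1: $s\leq|h|^{3}$.} Take
\[
z':=\Gamma\bigl(s+\sigma,\ \tau+|h|+\varphi(s+\sigma)-\varphi(s)\bigr).
\]
By (\ref{edge}), its angle exceeds $t_2+\alpha+\varphi(s+\sigma)$ by an amount
in $[0,|h|]$. So $z'\in Y_{t_2}$ for small $h$. Keep $\tau$, $h$, and $\sigma$
fixed, and regard $|z-z'|^{2}$ as a function $G(s)$ on $[0,|h|^{3}]$. When
(\ref{dist}) is differentiated in $s$, the flat functions contribute
$O(|h|^{N})$ for every $N$, and the sum over $i$ contributes $O(\sigma^{2})$.
Thus
\[
G'(s)=-\frac{w^{2}}4\cos(2s+\sigma)+O(h^{8})<0,
\]
and therefore
\[
|z-z'|^{2}\leq G(0)
=|\Gamma(0,\tau)-\Gamma(\sigma,\tau+|h|)|^{2}+O(|h|\varphi(\sigma)).
\]
In (\ref{dist}), the squared distance on the right and $\ell^{2}$ differ only
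in the term involving $\eta$. Their difference is
\[
\eta(\sigma,\tau+|h|)^{2}-\eta(\sigma,t+h)^{2}
=(2+o(1))\,\varphi(\sigma)\bigl[a(\sigma,\tau+|h|)-a(\sigma,t+h)\bigr].
\]
Since $\tau=t+\alpha+O(|h|)$ and $|\partial_ta|\leq1$, the bracket equals
$a(\sigma,t+\alpha)-a(\sigma,t)+O(|h|)$. By (\ref{drop}) and (\ref{offset}), it
is at most $-c|h|^{1/2}$. Hence
\[
|z-z'|^{2}-\ell^{2}\leq\varphi(\sigma)\bigl(-c|h|^{1/2}+C|h|\bigr)<0.
\]

\emph{Case 2: $|h|^{3}<s\leq s_1$.} Write $\chi=\chi(s)$ and put
$s':=s-|h|\chi$. As $\chi\leq s^{2}/4$ and $|h|\leq1$, we have $s'\geq s/2$ and
$\chi(s')\geq\chi/2$. So $\varphi'\geq\chi/(2s)$ on $[s',s]$, and
(\ref{edge}) gives
\[
h':=\max\{0,\ t_2+\alpha+\varphi(s')-\tau\}
\leq|h|\Bigl(1-\frac{\chi^{2}}{2s}\Bigr).
\]
Take $z':=\Gamma(s',\tau+h')$. Its angle lies between $t_2+\alpha+\varphi(s')$
and $t_2+\alpha+\varphi(s)$. Since $\varphi(s)+\varphi(s')\leq\alpha$, we have
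$z'\in Y_{t_2}$.

Apply (\ref{dist}) with $h'$ in place of $h$. The derivatives $r_i'$ and
$\partial_s\eta$ are bounded on $[0,1/8]$ by absolute constants, and
$|\partial_t\eta(s,\cdot)|\leq\chi$. The first line of (\ref{dist}) is thus at
most an absolute constant times $h^{2}\chi^{2}$. In the second line,
$V(s)V(s')\leq1+3\chi^{2}$, and the bracket is at most $p(w(h'))$, where
\[
p(x):=x-\tfrac14x^{2}\sin^{2}\psi_{s'}.
\]
The function $w(\cdot)$ is convex on $[0,1]$ and vanishes at zero, so
$w(h')\leq w\cdot(1-\chi^{2}/(2s))$. Also, $p'\geq1/2$ on $[0,1]$, and
$h^{2}/2\leq w\leq h^{2}$. Combining these bounds,
\begin{equation}\label{far}
|z-z'|^{2}\leq p(w)+h^{2}\chi^{2}\Bigl(C_0-\frac1{8s}\Bigr),
\end{equation}
where $C_0$ does not depend on $s_1$ or on the functions $a_j$. The promised
requirement on $s_1$ is that $s_1\leq1/(8C_0)$. Then $|z-z'|^{2}\leq p(w)$.
Finally, $\sin^{2}\psi_{s'}=(1+\sin2s')/2\geq\frac12+\frac s4$. By
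(\ref{offset}), for small $h$,
\[
|z-z'|^{2}\leq w-\frac{w^{2}}8-\frac{w^{2}s}{16}
\leq w-\frac{w^{2}}8-\frac{|h|^{7}}{64}<\ell^{2}.
\]
This completes the second case.
\end{proof}

\begin{proof}[Proof of Proposition \ref{torus}]
Fix $x=\Gamma(s,t)$, and let $y=\Gamma(s',t+h)\neq x$ be close to $x$. If
$h=0$, then $F(y)=F(x)$, so suppose that $h\neq0$. If $s=0$, Lemma
\ref{estimate} gives $H(F(x),F(y))<\ell\leq|x-y|$. If $s\neq0$, it gives
$H(F(x),F(y))\leq|h|$, whereas, as $y\to x$,
\begin{align*}
|x-y|^{2}&\geq r_1(s)r_1(s')w+r_2(s)r_2(s')(4w-w^{2})\\
&=\bigl(r_1(s)^{2}+4r_2(s)^{2}+o(1)\bigr)h^{2}.
\end{align*}
By (\ref{neck}), $F$ is a pointwise contraction at $x$. Thus $F$ is pointwise
shrinking on all of $X$.

Every point of $F(x)$ is ahead of $x$ by an angle in $[\alpha,2\alpha]$, and
every point of $(F\circ F)(x)$ by an angle in $[2\alpha,4\alpha]$. Since
$0<4\alpha<2\pi$, neither set contains $x$.
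\end{proof}

Two borderline cases are not decided here. The first concerns finite-valued
maps on $C^{n-1}$ manifolds in $\R^{n}$ whose $(n-1)$-st derivatives are
Lipschitz. The second concerns compact-valued maps on real analytic manifolds.

\section{An Application: Games with Pointwise Shrinking Best Responses}

Consider two players with strategy spaces $(X_i,d_i)$ and payoffs
$u_i:X_1\times X_2\to\R$. Fix $1\leq p\leq\infty$, and give $X_1\times X_2$ the
metric $\|(d_1,d_2)\|_p$. Let $BR_1(x_2)$ and $BR_2(x_1)$ be the sets of
maximizers of $u_1(\cdot,x_2)$ and $u_2(x_1,\cdot)$. The pure-strategy Nash
equilibria are the fixed points of $BR(x_1,x_2):=BR_1(x_2)\times BR_2(x_1)$.

\begin{corollary}
Let $n\geq2$.

(a) If $X_1$ is a closed $C^{n}$ manifold in $\R^{n}$, $X_2$ is a nonempty
metric space, and $BR$ is pointwise shrinking with nonempty finite values, then
the game has a pure-strategy Nash equilibrium.

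(b) There is a symmetric game with continuous payoffs, played on a simple
closed $C^{n-1}$ curve in $\R^{n}$, in which $BR$ is single-valued and
pointwise shrinking, and which has no pure-strategy Nash equilibrium.

(c) There is a symmetric game with continuous payoffs, played on a $C^{\infty}$
torus in $\R^{5}$, in which $BR$ is compact-valued and pointwise shrinking, and
which has no pure-strategy Nash equilibrium.
\end{corollary}

\begin{proof}
\emph{(a)} Varying one strategy at a time shows that $BR_1$ and $BR_2$ are
pointwise shrinking. Let $F:=BR_1\circ BR_2$, and fix $x\in X_1$. As $BR_2(x)$
is finite, the shrinking inequality for $BR_1$ holds within a common radius of
each of its points. Hence, for $y\neq x$ near $x$,
\[
H(F(x),F(y))\leq H(BR_2(x),BR_2(y))<d_1(x,y).
\]
Proposition \ref{positive} gives $x_1\in F(x_1)$. This means that
$x_1\in BR_1(x_2)$ for some $x_2\in BR_2(x_1)$, and $(x_1,x_2)$ is an
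equilibrium.

\emph{(b), (c)} Let $X$ and $F$ be the space and map of Proposition \ref{curve}
or Proposition \ref{torus}, respectively. Put $X_1=X_2=X$ and
\[
u_1(x_1,x_2):=-d(x_1,F(x_2)),\qquad u_2(x_1,x_2):=-d(x_2,F(x_1)).
\]
These payoffs are continuous, and $BR(x_1,x_2)=F(x_2)\times F(x_1)$. For
profiles $\mathbf{y}\neq\mathbf{x}$ near $\mathbf{x}$,
\begin{align*}
H(BR(\mathbf{x}),BR(\mathbf{y}))
&\leq\bigl\|\bigl(H(F(x_2),F(y_2)),\,H(F(x_1),F(y_1))\bigr)\bigr\|_p\\
&<\bigl\|\bigl(d(x_2,y_2),\,d(x_1,y_1)\bigr)\bigr\|_p,
\end{align*}
so $BR$ is pointwise shrinking. An equilibrium would give
$x_1\in(F\circ F)(x_1)$, which is impossible in both cases.
\end{proof}

Thus the pointwise contraction hypothesis in Proposition 15 and Corollary 20(c)
of Loch-Temzelides (2022) cannot be weakened to pointwise shrinking, even on
$C^{\infty}$ manifolds.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
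\setlength{\itemsep}{0pt}}

\item Bishop, R.~L. (1975). There is more than one way to frame a curve.
\emph{Amer. Math. Monthly} 82, 246--251.

\item Boro\'{n}ski, J.~P., J. Kupka, and P. Oprocha (2019). All minimal Cantor
systems are slow. arXiv:1902.10641.

\item Ciesielski, K.~C., and J. Jasinski (2016a). An auto-homeomorphism of a
Cantor set with derivative zero everywhere. \emph{J. Math. Anal. Appl.} 434,
1267--1280.

\item Ciesielski, K.~C., and J. Jasinski (2016b). On fixed points of locally
and pointwise contracting maps. \emph{Topology Appl.} 204, 70--78.

\item Ciesielski, K.~C., and J. Jasinski (2018). Fixed point theorems for maps
with local and pointwise contraction properties. \emph{Canad. J. Math.} 70,
538--594.

\item Edelstein, M. (1962). On fixed and periodic points under contractive
mappings. \emph{J. London Math. Soc.} 37, 74--79.

\item Gangloff, S., and P. Oprocha (2021). A Cantor dynamical system is slow if
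and only if all its finite orbits are attracting. arXiv:2105.07995.

\item Hu, T., and W.~A. Kirk (1978). Local contractions in metric spaces.
\emph{Proc. Amer. Math. Soc.} 68, 121--124.

\item Jungck, G. (1982). Local radial contractions---a counter-example.
\emph{Houston J. Math.} 8, 501--506.

\item Loch-Temzelides, T. (2022). On fixed points of locally and pointwise
contractive set-valued maps with an application to the existence of Nash
equilibrium in games. arXiv preprint.

\item Nadler, S.~B. (1969). Multi-valued contraction mappings. \emph{Pacific J.
Math.} 30, 475--488.

\item Takagi, T. (1903). A simple example of the continuous function without
derivative. \emph{Proc. Phys.-Math. Soc. Japan} 1, 176--177.

\end{list}

\end{document}
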